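\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE \bf Asymptotic and finite-time almost global kinematic attitude tracking: a short proof by the trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kinematic attitude tracking on $SO(3)$ with a known, locally integrable reference velocity. Wei et al.\ showed that if the initial error angle is not $\pi$, then geodesic feedback tracks the reference exponentially, and its normalized version does so in finite time along every Filippov solution. We give a short proof of this theorem for both controllers at once. The trace of the relative attitude increases when the error angle lies strictly between $0$ and $\pi$. At these two angles, where the feedback may be discontinuous or undefined, the trace is extremal, so the feedback need not be examined there. The proof uses no derivative of the logarithm or of the squared distance, no stability theorem and no generalized gradient. It gives the error angle exactly, and it also covers the two Frobenius controllers of the same paper.
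\end{abstract}

\section{Introduction}

Spacecraft, aerial vehicles and manipulators are often required to follow a moving attitude. Because of the topology of $SO(3)$, no continuous feedback stabilizes an attitude globally \cite{Bhat}, and one commonly asks for convergence from all initial errors outside a null set. In \cite{Wei}, Wei, Verginis, Wu, Dimarogonas, Sandberg and Johansson obtained such almost global tracking with two kinematic controllers built from the logarithm of the relative attitude. One converges exponentially. The other is discontinuous and converges in finite time. Their main theorem, \cite[Theorem~2]{Wei}, is the subject of this paper.

We first recall the existing arguments. In \cite{Wei}, a trace computation gives the sign of the derivative of the error angle, which excludes the singularity of the logarithm. Convergence is then derived from the gradient of the squared geodesic distance and the LaSalle--Yoshizawa theorem. The discontinuous controller is treated separately, with set-valued Lie derivatives and a finite-time Lyapunov criterion. Logarithmic feedback itself goes back at least to \cite{Bullo}. For a smooth logarithmic controller with a different feedforward term, exponential tracking is proved in \cite{Prabhu} by the Baker--Campbell--Hausdorff formula, and in \cite{Bautista} by the Jacobian of the exponential map. In \cite{Wang}, that Jacobian is used to differentiate the distance between two moving attitudes, and a further argument shows that a Filippov solution cannot leave consensus.

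Besides these stability proofs, two other lines of work are relevant. The trace is a classical attitude error function \cite{Koditschek,Lee}, and it serves in \cite{Wei} as a Lyapunov function for the Frobenius controllers. Exact solutions of closed-loop attitude kinematics are used to prove almost global attractivity in \cite{MTHH,Markdahl}, and explicit error formulas for attitude observers are given in \cite{Berkane}.

Our contribution is a shorter and more elementary proof of the theorem of \cite{Wei}, under the same hypothesis that the initial error angle is not $\pi$. We differentiate only the trace, and we do so once. Its monotonicity shows both that the singularity is never reached and that exact tracking is never lost. The same line of computation gives the error angle as a function of time. Beyond elementary calculus, the proof needs only Rodrigues' formula and the definition of a Filippov solution.

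Section~\ref{s:prelim} recalls these two ingredients, and Section~\ref{s:problem} states the problem. Section~\ref{s:main} proves the theorem and its Frobenius counterpart. Section~\ref{s:closed}, on which those proofs do not depend, adds existence and uniqueness of solutions. Section~\ref{s:conclusion} concludes.

\textbf{Notations.} We write $SO(3)$ for the group of $3\times3$ rotation matrices, $\mathfrak{so}(3)$ for the skew-symmetric $3\times 3$ matrices, and $\|\cdot\|_F$ for the Frobenius norm. For $u\in\mathbb R^3$, the matrix $\hat u\in\mathfrak{so}(3)$ is defined by $\hat uv=u\times v$.

\section{Preliminaries}\label{s:prelim}

By Euler's theorem and Rodrigues' formula \cite{MLS}, every $E\in SO(3)$ can be written as
\begin{equation}\label{e:rod}
E=\exp(\theta U)=I+\sin\theta\,U+(1-\cos\theta)\,U^2,
\end{equation}
where $\theta\in[0,\pi]$ and $U=\hat u$ for a unit vector $u$. The matrices $U$ and $U^3$ are skew-symmetric, and $\tr U^2=-\|U\|_F^2=-2$. Hence
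\begin{equation}\label{e:traces}
\tr E=1+2\cos\theta,\qquad \tr(UE)=-2\sin\theta .
\end{equation}
For $0<\theta<\pi$, both $\theta$ and $U=(E-E^\top)/(2\sin\theta)$ are smooth functions of $E$, and the principal logarithm is
\begin{equation}\label{e:log}
\log E=\theta U,\qquad \|\log E\|_F=\sqrt2\,\theta .
\end{equation}
Moreover $\log I=0$. The logarithm is undefined at $\theta=\pi$, which is called the \emph{singularity}.

A \emph{Filippov solution} \cite{Filippov} of $\dot x=f(x,t)$ is a locally absolutely continuous curve on $[0,\infty)$ whose derivative belongs, for almost every $t$, to
\begin{equation*}
\mathcal F[f](x,t)=\bigcap_{\delta>0}\ \bigcap_{\mu(S)=0}\overline{\mathrm{co}}\,f\big(B(x,\delta)\setminus S,\,t\big)
\end{equation*}
at $x=x(t)$. The balls $B(x,\delta)$ and the null sets $S$ are taken in the state space, which for us is $SO(3)\times SO(3)$. If $f(\cdot,t)$ is continuous at $x$, this set is $\{f(x,t)\}$. Thus a Filippov solution obeys the differential equation at almost every time at which it is at a point of continuity.

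\section{Problem formulation}\label{s:problem}

The attitudes $R_r(t),R_1(t)\in SO(3)$ of a target and a follower evolve by
\begin{equation}\label{e:model}
\dot R_r=R_r\omega_r,\qquad \dot R_1=R_1\omega_1 .
\end{equation}
The reference velocity $\omega_r:[0,\infty)\to\mathfrak{so}(3)$ is known to the follower. We assume only that it is locally integrable, so it may be unbounded. The control input is $\omega_1\in\mathfrak{so}(3)$.

From now on $E=R_1^\top R_r$ is the relative attitude, $\theta$ and $U$ are as in \eqref{e:rod}, and $\theta_0=\theta(0)$. The \emph{error angle} $\theta$ is the geodesic distance between $R_1$ and $R_r$. By \eqref{e:traces}, their Frobenius distance is
\begin{equation}\label{e:chord}
\|R_1-R_r\|_F=\sqrt{6-2\tr E}=2\sqrt2\,\sin(\theta/2).
\end{equation}
Tracking is \emph{exponential} if $\theta$ decays exponentially, and it occurs \emph{in finite time} if $\theta$ vanishes from some time on.

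\section{Main result: single agent tracking}\label{s:main}

The geodesic controllers of \cite{Wei} are
\begin{align}
\omega_{1}&=\log E+\omega_r,\label{e:ga}\\
\omega_{1}&=\frac{\log E}{\|\log E\|_F}+\omega_r.\label{e:gf}
\end{align}
By \eqref{e:log}, on the open set $\{0<\theta<\pi\}$ both are continuous in the state and have the form
\begin{equation}\label{e:form}
\omega_1=\omega_r+k(\theta)\,U,
\end{equation}
with $k(\theta)=\theta$ and $k(\theta)=1/\sqrt2$, respectively. Solutions are understood in the sense of Filippov, which includes the classical solutions under \eqref{e:ga}.

\begin{theorem}[{\cite[Theorem~2]{Wei}, with exact rates}]\label{t:main}
Consider system \eqref{e:model} with controller \eqref{e:ga} or \eqref{e:gf}, and let $\theta_0\ne\pi$. Along every solution:
\begin{enumerate}
\item $\theta(t)\le\theta_0<\pi$ for all $t\ge0$, so the singularity is never reached;
\item for all $t\ge 0$,
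\begin{align*}
\theta(t)&=\theta_0e^{-t} &&\text{under \eqref{e:ga}},\\
\theta(t)&=\max\{\theta_0-t/\sqrt2,\,0\} &&\text{under \eqref{e:gf}}.
\end{align*}
Thus tracking is exponential under \eqref{e:ga}, and $R_1(t)=R_r(t)$ for all $t\ge\sqrt2\,\theta_0$ under \eqref{e:gf}.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $c=\tr(R_1^\top R_r)=1+2\cos\theta$ is locally absolutely continuous and takes values in $[-1,3]$.

\textsf{Part I.} At almost every time with $0<\theta<\pi$, equations \eqref{e:model} and \eqref{e:form} hold. Then $\dot E=E\omega_r-\omega_1E$, and \eqref{e:traces} gives
\begin{equation}\label{e:key}
\dot c=\tr\big((\omega_r-\omega_1)E\big)=2k(\theta)\sin\theta>0 .
\end{equation}
At any time $t>0$ with $\theta\in\{0,\pi\}$, the function $c$ is at a maximum or a minimum, so $\dot c=0$ if the derivative exists. Hence $c$ is nondecreasing, that is, $\theta$ is nonincreasing. So $\theta$ never reaches $\pi$, and if it reaches $0$ it stays there.

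\textsf{Part II.} As long as $\theta>0$, we have $-1<c<3$, so $\theta=\arccos\frac{c-1}{2}$ is a smooth function of $c$. It is therefore locally absolutely continuous, and \eqref{e:key} gives
\begin{equation}\label{e:angle}
\dot\theta=-\frac{\dot c}{2\sin\theta}=-k(\theta)
\end{equation}
almost everywhere. Integrating $\dot\theta=-\theta$ and $\dot\theta=-1/\sqrt2$ up to the first zero of $\theta$, if there is one, yields the two formulas.
\end{proof}

Up to \eqref{e:angle}, the proof used only the form \eqref{e:form} with $k$ continuous and positive on $(0,\pi)$. It therefore applies to the Frobenius controllers of \cite{Wei},
\begin{align}
\omega_{1}&=E-E^\top+\omega_r,\label{e:fa}\\
\omega_{1}&=\frac{E-E^\top}{\|R_1-R_r\|_F}+\omega_r,\label{e:ff}
\end{align}
and gives \cite[Corollary~3]{Wei} in the following exact form.

\begin{corollary}\label{c:fro}
Consider system \eqref{e:model} with controller \eqref{e:fa} or \eqref{e:ff}, and let $\theta_0\ne\pi$. Along every solution:
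\begin{enumerate}
\item $\theta(t)\le\theta_0<\pi$ for all $t\ge0$;
\item with $T=\sqrt2\,\artanh\big(\sin(\theta_0/2)\big)$, for all $t\ge0$,
\begin{align*}
\tan\frac{\theta(t)}2&=e^{-2t}\tan\frac{\theta_0}2 &&\text{under \eqref{e:fa}},\\
\sin\frac{\theta(t)}2&=\tanh\frac{\max\{T-t,0\}}{\sqrt2} &&\text{under \eqref{e:ff}}.
\end{align*}
Thus tracking is exponential under \eqref{e:fa}, and $R_1(t)=R_r(t)$ for all $t\ge T$ under \eqref{e:ff}.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{e:rod} and \eqref{e:chord}, the two controllers have the form \eqref{e:form} with $k=2\sin\theta$ and $k=\sqrt2\cos(\theta/2)$. So $\theta$ is nonincreasing, and while it is positive, \eqref{e:angle} reads
\begin{equation*}
\frac{d}{dt}\ln\tan\frac\theta2=-2,\qquad
\frac{d}{dt}\artanh\Big(\sin\frac\theta2\Big)=-\frac1{\sqrt2},
\end{equation*}
respectively. Integration gives the formulas. The decay in the first case is exponential because $\theta\le2\tan(\theta/2)$.
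\end{proof}

\begin{remark}
The closest earlier arguments are those of \cite{Wei} and \cite{Wang}. The cancellation of $\omega_r$ in \eqref{e:key} already occurs in the first step of the proof in \cite{Wei}, where only the sign of the result is kept. Equation \eqref{e:angle} also follows from the first-variation formula for the distance, which is verified with the Jacobian in \cite[Eq.~(1)]{Wang}. We claim neither identity as new. The distance, however, is not differentiable at $\theta=0$ or $\theta=\pi$, so a proof based on it needs further arguments at these angles. The trace is smooth everywhere and has exactly these angles as its extrema, so one sentence in Part~I covers both. In particular, the proof never computes a Filippov set at a discontinuity. It is valid for any locally absolutely continuous curve in $SO(3)\times SO(3)$ that obeys the closed-loop equations at almost every time with $0<\theta<\pi$.
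\end{remark}

\section{Closed-form trajectories}\label{s:closed}

Like their counterparts in \cite{Wei}, the results above describe all solutions. For completeness, we show that there is exactly one, and we write it down in the spirit of \cite{MTHH,Markdahl}. The target $R_r$ solves a linear equation, so it is uniquely defined on $[0,\infty)$. The matrix $R_r(0)R_1(0)^\top$ is conjugate to $E(0)$, so it equals $\exp(\theta_0N)$, where $N=\hat n$ for a unit vector $n$.

\begin{proposition}
Let $\theta_0\neq\pi$. Choose one of the controllers \eqref{e:ga}, \eqref{e:gf}, \eqref{e:fa}, \eqref{e:ff}, and let $\vartheta(t)$ be the corresponding angle given in Theorem~\ref{t:main} or Corollary~\ref{c:fro}. The closed loop has a unique solution on $[0,\infty)$, namely
\begin{equation}\label{e:sol}
R_1(t)=\exp\big(-\vartheta(t)N\big)R_r(t).
\end{equation}
\end{proposition}

\begin{proof}
The curve \eqref{e:sol} has the prescribed initial value, and along it $E=\exp(\vartheta R_1^\top NR_1)$. While $\vartheta>0$, we therefore have $\theta=\vartheta$ and $U=R_1^\top NR_1$, so
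\begin{equation*}
\dot R_1=R_1\omega_r-\dot\vartheta NR_1=R_1\big(\omega_r+k(\theta)U\big).
\end{equation*}
Once $\vartheta=0$, we have $R_1=R_r$ and $\dot R_1=R_1\omega_r$. For \eqref{e:ga} and \eqref{e:fa}, this is the closed-loop equation. For \eqref{e:gf} and \eqref{e:ff}, approach $R_r$ along $R_r\exp(\mp sN)$ as $s\downarrow0$. These are points of continuity, so the limiting velocities $R_r(\omega_r\pm k(0^+)N)$ lie in the Filippov set. By convexity, so does their midpoint $R_r\omega_r$. Hence \eqref{e:sol} is a solution.

On $\{0<\theta<\pi\}$ the closed-loop field is locally Lipschitz in $R_1$, with a constant that is locally integrable in $t$. By Gr\"onwall's inequality, every solution agrees with \eqref{e:sol} as long as $\vartheta>0$. Afterwards it equals $R_r$, by Theorem~\ref{t:main} or Corollary~\ref{c:fro}.
\end{proof}

The proofs apply unchanged to solutions on a bounded interval $[0,t^*)$. Every such solution is thus a restriction of \eqref{e:sol}, and none ceases to exist in finite time.

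\section{Conclusion}\label{s:conclusion}

For initial error angles other than $\pi$, the tracking theorem of \cite{Wei} follows from a single derivative of $\tr(R_1^\top R_r)$. The sign of this derivative keeps the error away from the singularity and holds it at zero after convergence. Its value gives the exact decay rates and settling times for the geodesic and Frobenius controllers. The argument concerns the kinematic model with a known reference velocity, and it relies on the fact that in $SO(3)$ the trace determines the rotation angle.

\end{document}
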